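# LIMITS OF FAST ALGORITHMS FOR PROPORTIONALLY FAIR $k$-CENTER IN GENERAL METRICS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the proportionally fair $k$-center problem. Given that a $\rho$-proportional solution of radius $L^*$ exists, where $\rho\ge1$, the task is to find a $\beta$-proportional solution of radius $O(L^*)$. The best near-linear time guarantee we know of is $\beta=10\rho+11$. For general metrics accessed by distance queries, we show that the coefficient of $\rho$ can be lowered to 4 in time $\tilde O(n)\,\mathrm{poly}(k)$. Unless $\mathrm{NP}=\mathrm{RP}$, it cannot be lowered further in time $n^{2-\Omega(1)}\mathrm{poly}(k)$.

When the candidate centers may include points that are not agents, we find the exact limit. For polynomial-time algorithms with $n^{2-\Omega(1)}\mathrm{poly}(k)$ queries, and assuming $\mathrm{NP}\neq\mathrm{RP}$, the infimum of the achievable $\beta$ is
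$$2\rho+1+\sqrt{(2\rho+1)(2\rho+2)},$$
which equals $3+2\sqrt3$ for $\rho=1$. Our algorithms return radius at most $2L^*$. Our lower bounds allow any constant loss in the radius and use instances of constant aspect ratio.

## 1 INTRODUCTION

Proportional fairness (Chen et al., 2019) entitles every $1/k$ fraction of the population to a center. A clustering is $\rho$-proportional if no such group can name a location that improves the distance of each member by a factor greater than $\rho$. The proportionally fair $k$-center problem minimizes the clustering radius under this constraint.

The manuscript *Removing Aspect Ratio in the Running Time for Constrained $k$-Center Clustering*, cited below as [MS], gives a constant bi-criteria approximation for this problem in near-linear time. It works in Euclidean space and discusses general metrics in its Appendix B. Its method is a reduction to individually fair $k$-center. With the algorithm of Ebbens et al. (2025), following the constants through the reduction gives $(10\rho+11)$-proportionality. Thus an exactly proportional benchmark yields a 21-proportional solution.

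Two obstacles remain once radius guessing is cheap. First, a fast algorithm reads few distances, so it cannot tell a group that is just large enough to complain from one that is slightly too small. Second, deciding which groups should share a center is NP-hard. Either obstacle alone permits proportionality $2\rho+O(1)$ (see Appendix A.1). We show that their losses multiply.

### 1.1 OUR CONTRIBUTION

Let $P$ be the set of $n$ candidate centers and $N\subseteq P$ the set of agents. This is the model in which Chen et al. study proportionality as a constraint. In [MS], $N=P$. Define
$$\psi(x)=x+\sqrt{x^2+x},\qquad\text{so that}\qquad 2x<\psi(x)<2x+\tfrac12 .$$

| (Radius, proportionality) | Resources | Model | Ref |
|---|---|---|---|
| $(2,\ 2\rho+3)$ | $\tilde O(n^2)$ time | $N=P$ | Ebbens et al. with Chen et al. |
| $(2+\epsilon,\ 10\rho+11)$ | $\tilde O(nk)$ time | $N=P$ | [MS] with Ebbens et al. |
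| $(2,\ 4\rho+4+\epsilon)$ | $\tilde O(n)\,\mathrm{poly}(k)$ time | $N\subseteq P$ | Theorem 1 |
| $(2,\ \psi(2\rho+1)+\epsilon)$ | $\tilde O(n^{3/2})\,\mathrm{poly}(k)$ queries, polynomial time | $N\subseteq P$ | Theorem 2 |
| no $(O(1),\beta)$ for $\beta<\psi(2\rho+1)$ | $n^{2-\epsilon}\mathrm{poly}(k)$ queries, polynomial time | $N\subseteq P$ | Theorem 3 |
| no $(O(1),\beta)$ for $\beta<\psi(2\rho)$ | $n^{2-\epsilon}\mathrm{poly}(k)$ queries, polynomial time | $N=P$ | Theorem 4 |

Table 1: Results in general metrics for fixed $\rho\ge1$ and $\epsilon>0$. The last two rows assume $\mathrm{NP}\ne\mathrm{RP}$.

- Theorems 2 and 3 give an exact threshold for $N\subseteq P$. The algorithm finds groups that look large enough from the unknown optimal centers. The lower bound hides such groups inside an NP-hard covering problem.
- Theorems 1 and 4 show how far the guarantee of [MS] can be improved in general metrics. For $N=P$ and time $\tilde O(n)\,\mathrm{poly}(k)$, the limit lies between $\psi(2\rho)>4\rho$ and $4\rho+4$, unless $\mathrm{NP}=\mathrm{RP}$.

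Theorem 1 also holds in the Euclidean setting of [MS]. The lower bounds do not cover inputs given by Euclidean coordinates.

## 2 PRELIMINARIES

An instance consists of a metric space $(P,\delta)$ with $|P|=n$, a set $N\subseteq P$ of agents, and an integer $k$. A query returns one distance. Querying the *row* of a point means querying its distances to all of $P$. Let $\ell=\lceil |N|/k\rceil$, and let $r_y$ be the distance from $y$ to its $\ell$-th nearest agent. We set $\delta(p,\emptyset)=\infty$. The parameters $\rho\ge1$ and $\epsilon\in(0,1)$ are fixed rationals, and $\tilde O$ hides powers of $\log n$.

**Definition 1.** *Proportionality* (Chen et al., 2019). *Given centers $X$, an agent $p$ $\beta$-deviates to $y\in P$ if $\delta(p,X)>\beta\,\delta(p,y)$. The set $X$ is $\beta$-proportional if, for every $y\in P$, fewer than $\ell$ agents $\beta$-deviate to $y$.*

**Definition 2.** *Proportionally Fair $k$-center. The cost of $X$ is $\max_{p\in N}\delta(p,X)$. An instance is feasible if some $\rho$-proportional $X\subseteq P$ has $|X|\le k$. Let $X^*$ be a cheapest such set and $L^*$ its cost. An $(\alpha,\beta)$-approximation is a $\beta$-proportional set of at most $k$ points of $P$ with cost at most $\alpha L^*$.*

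A randomized algorithm must succeed with probability at least $2/3$ on every feasible instance. The lower bounds use three published results.

**Fact 1.** (Chan, 2016) *For each prime $g\ge5$, consider multisets of constraints over the alphabet $\mathbb Z_g$, each on five variables and with exactly $g^2$ satisfying assignments. It is NP-hard to distinguish value at least $0.999$ from value at most $2g^{-3}$.*

This is Chan's main theorem for the pairwise independent subgroup $\{(a+ia')_{i=0}^4: a,a'\in\mathbb Z_g\}$.

**Fact 2.** (Dinur et al., 2005) *Given a set system and an integer $K'$, it is NP-hard to distinguish the existence of a hitting set of size $K'$ from the absence of one of size $200K'$.*

**Fact 3.** (McDiarmid, 1989) *Let $f$ be a function of $d$ independent variables that changes by at most 1 when one variable changes. Each of the events $f\ge\mathbb Ef+z$ and $f\le \mathbb Ef-z$ has probability at most $e^{-2z^2/d}$.*

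## 3 FAST ALGORITHMS FOR PROPORTIONALLY FAIR $k$-CENTER

Both algorithms open centers in increasing order of scale and charge each one to a different optimal center. They differ in the test that finds the next center. Proofs omitted here are in the Appendix.

### 3.1 THE GREEDY FRAMEWORK

Let $S$ be a sample of agents, and fix $\beta\geq5$. For centers $X$ and a radius $R$, put
$$\tau(p)=\min\{R,\ \delta(p,X)/\beta\}.$$
An agent $p$ is a *neighbor* of $y$ if $\delta(p,y)\le\tau(p)$. A point $y$ is *eligible* if $\delta(y,S)\le R$ and $\delta(y,X)>(\beta-1)R$. A *violator* is an eligible point with at least $\ell$ neighbors.

A *$(\beta,b)$-test* takes $(X,R)$ and returns either a point or NONE. It may return NONE only if there is no violator. A returned point $y$ is *safe* if some $x^*\in X^*$ satisfies
$$\delta(y,x^*)\le bR<\delta(x^*,X).$$

---
**Algorithm 1** Greedy$(P,N,k,\epsilon)$

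1. Sample $\lceil3k\ln n\rceil$ independent uniform agents $S$ and query their rows.
2. Let $R_1<\dots<R_q$ be the values $(1+\epsilon)^ir_s/2$ for $s\in S$ and $0\le i\le\lceil\log_{1+\epsilon}4\rceil$. To *process* a radius, call the test and add its answer to $X$, repeating until it returns NONE.
3. For each $i\in\{0,\dots,q\}$, start from $X=\emptyset$ and process $R_1,\dots,R_i$.
4. From that state, for each $j\in\{0,\dots,k\}$, add the agent farthest from $X$ a total of $j$ times. Then process $R_{i+1},\dots,R_q$.
5. Abandon a run as soon as it adds $k+1$ centers. Return the cheapest completed run.

---

**Lemma 1.** *Suppose each call of the test returns an unsafe point with probability at most $1/(20(q+k+1))$. Then Algorithm 1 returns a $(2,(1+\epsilon)\beta)$-approximation with probability at least $0.7$. It makes $\mathrm{poly}(k,\log n)$ calls.*

A simple test already improves the known guarantee. Let $\beta=4\rho+4$. Return any $s\in S$ for which $\ell$ agents satisfy
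$$\delta(p,s)\le2R\quad\text{and}\quad\delta(p,X)>(4\rho+2)R,$$
and return NONE if there is no such $s$.

If $y$ is a violator, its neighbors satisfy both conditions for the sample point nearest to $y$. Conversely, suppose $s$ is returned. Proportionality of $X^*$ at $s$ gives one of these agents $p$ and some $x^*\in X^*$ with $\delta(p,x^*)\le2\rho R$. Hence $\delta(s,x^*)\le(2\rho+2)R<\delta(x^*,X)$, so $s$ is safe for $b=2\rho+2$. The test takes $O(n(|S|+k))$ time. Rescaling $\epsilon$ gives the following result.

**Theorem 1.** *A $(2,\,4\rho+4+\epsilon)$-approximation can be computed in randomized time $\tilde O(n)\,\mathrm{poly}(k)$, independently of the aspect ratio.*

Neither this argument nor Lemma 1 uses $X^*\subseteq P$. The theorem therefore holds in $\mathbb R^d$ against arbitrary optimal centers, with an extra factor $d$ in the time.

### 3.2 THE REFUTATION TEST

Now let $b=2\rho+1$ and $\beta=\psi(b)$. The identity $\beta^2=2b\beta+b$ is equivalent to
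$$(\beta-\rho)(\beta-3\rho-2)=(1+\rho)(3\rho+1).\tag{1}$$

For each eligible $y$, let $s_y$ be its nearest sample point. We maintain a set $C(y)$ that contains all neighbors of $y$, starting from
$$C(y)=\{p\in N:\delta(p,s_y)\le R+\tau(p)\}.$$
Put $\sigma(y)=|C(y)|-\ell+1$, and call $y$ *alive* while $\sigma(y)\ge1$.

A point $x$ *refutes* $p\in C(y)$ if $\delta(y,x)>\delta(p,x)+\tau(p)$. By the triangle inequality, a refuted agent is not a neighbor of $y$. An alive point $y$ is *exposed* if the points of $X^*$ together refute at least $\sigma(y)$ members of $C(y)$. The next lemma shows that we need not find a true violator.

**Lemma 2.** *An alive point that is not exposed is safe.*

If many alive points are exposed, then either random probes remove many of them or a single row shrinks many of their sets. This gives the following test, in which $c$ is a large constant.

---
**Algorithm 2** Refute$(X,R,\theta)$

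Repeat the following round. Steps 2–4 use the sets as they were at the start of the round.

1. If no point is alive, return NONE.
2. For every alive $y$ and $p\in C(y)$, query $\delta(y,p)$ independently with probability $\min\{1,c\ln n/\sqrt n\}$.
3. Sample $\lceil ck\ln n/\theta\rceil$ independent uniform alive points and query their rows. Call $y$ *light* if $C(y)$ has at most $\sqrt n\,\sigma(y)$ non-neighbors. For each sampled light $y$, mark each of these non-neighbors independently with probability $\pi_y=\min\{1,ck\ln n/\sigma(y)\}$. Query the rows of the marked agents.
4. Say that $x$ *scores* at a sampled light $y$ if it refutes at least $\pi_y\sigma(y)/(2k)$ of its marked agents. Query the row of a point $x\in P$ that scores most often.
5. From all sets $C(y)$, delete the non-neighbors found in step 2 and the agents refuted by $x$.
6. Call the round *productive* if $\sigma$ fell to at most $1-1/(4k)$ times its old value for at least a $\theta/(8k)$ fraction of the previously alive points. If it was not productive, return a fresh uniform sample from those points.

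---

**Lemma 3.** *For $1/\theta\le\mathrm{poly}(n)$, Algorithm 2 is a polynomial-time $(\beta,b)$-test. It returns an unsafe point with probability at most $2\theta$ and makes $\tilde O(n^{3/2})\,\mathrm{poly}(k/\theta)$ queries in expectation.*

Use this test in Algorithm 1 with $\theta=1/(40(q+k+1))$. Stop if the number of queries exceeds 30 times the bound on its expectation. The success probability is at least $0.7-1/30=2/3$.

**Theorem 2.** *A $(2,\,\psi(2\rho+1)+\epsilon)$-approximation can be computed in randomized polynomial time with $\tilde O(n^{3/2})\,\mathrm{poly}(k)$ queries.*

## 4 LOWER BOUNDS

We build many gadgets, each containing a group slightly too small to complain. Shortening a few random distances makes one such group large enough. An optimal solution can answer this with one extra center. An algorithm that misses the change must protect almost every gadget, and doing so is NP-hard.

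### 4.1 A COVERING PROBLEM

A center inside a gadget gives partial help to nearby gadgets. The following problem accounts for this help.

A *marked system* has *ordinary* and *auxiliary* vertices. Each edge $e$ consists of an ordinary *low* vertex $v_e$, a nonempty set $U_e$ of other ordinary vertices called *high*, and a nonempty set $A_e$ of auxiliary vertices. A *cover* meets both $\{v_e\}\cup U_e$ and $A_e$ for every $e$.

A *move* selects one vertex, which also counts as touched. If that vertex is ordinary, the move may touch all ordinary vertices of one edge containing it. An edge $e$ is *dominated* if a vertex of $\{v_e\}\cup A_e$ is selected or a vertex of $U_e$ is touched.

**Lemma 4.** *Given a marked system and an integer $K$, it is NP-hard to distinguish the following cases. Yes: there is a cover of size at most $K$. No: no $K+1$ moves dominate all edges.*

### 4.2 THE METRIC CONSTRUCTION

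Fix $\beta<\psi(2\rho+1)$ and $b=2\rho+1$. For $t\in(\frac12,1)$, put
$$u=\rho(1+t),\qquad w=u+t+1,\qquad \beta_t=w+b=3\rho+2+(1+\rho)t.$$
By (1), the value $t^\circ=(3\rho+1)/(\psi(b)-\rho)$ satisfies $\beta_{t^\circ}=\psi(b)$. It lies in $(\frac12,1)$ because $2b<\psi(b)<2b+\frac12$. Choose a rational $t$ slightly below $t^\circ$. Then
$$\beta_t>\beta,\qquad b\le w\le b+1,\qquad u+b\ge t\beta_t.\tag{2}$$
The last inequality is $(\beta_t-\rho)t\le3\rho+1$, which is an equality at $t^\circ$.

Let $m\ge2$ be an integer and $\ell=m\big(2+\sum_e(|U_e|+1)\big)$. Each vertex of the marked system becomes a point that is not an agent. Each edge $e$ gets a gadget with three parts:

- $m$ *hubs*, which are not agents;
- a *pool* of $m$ agents;
- a *core* of $\ell-2$ agents, containing disjoint *ports* of size $m$, one for each $x\in U_e$.

Join distinct points of the gadget to each other and to the vertices of $e$, with the following lengths.

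| | hub | pool | core | low $v_e$ | high $x$ | auxiliary |
|---|---|---|---|---|---|---|
| hub | $2$ | $2+t$ | $1$ | $u+t$ | $b$ | $u+\rho+t$ |
| pool | $2+t$ | $2+t$ | $1+t$ | $u$ | $b$ | $u+\rho$ |
| core | $1$ | $1+t$ | $2$ | $w$ | $2\rho$ in the port of $x$, otherwise $w$ | $w+\rho$ |

Take shortest-path distances, truncated at some $Z\ge7\rho$. To *plant* a gadget, choose a random hub $y_0$ and $j=2$ random distinct pool points. Reduce their distances to $y_0$ to $t$ and their mutual distance to $2t$. Change nothing else.

Each point defines a move. A vertex selects itself. A point in the gadget of $e$ touches the ordinary vertices of $e$. It selects $x$ if it lies in the port of $x$, and selects $v_e$ otherwise.

**Lemma 5.** *With group size $\ell$, the construction has the following properties.*

1. *Planting a gadget leaves a metric.*
2. *After planting, any cover together with $y_0$ is $\rho$-proportional and has cost at most $4\rho$.*
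3. *If the moves of $X$ do not dominate the planted edge, then $X$ is not $\beta$-proportional.*

Combining many copies of this construction gives the matching lower bound.

**Theorem 3.** *Fix $\rho\ge1$, $\alpha\ge1$, $\epsilon>0$ and $\beta<\psi(2\rho+1)$. Unless $\mathrm{NP}=\mathrm{RP}$, no randomized polynomial-time algorithm with $n^{2-\epsilon}\mathrm{poly}(k)$ queries computes an $(\alpha,\beta)$-approximation in general metrics with $N\subseteq P$. This holds even for aspect ratio $O(\alpha\rho)$.*

When every point is an agent, the hubs themselves can join a group. A simpler gadget handles this case, at an additive loss of about 2.

**Theorem 4.** *For $\beta<\psi(2\rho)$, the conclusion of Theorem 3 holds even when $N=P$.*

## 5 CONCLUSIONS AND DISCUSSIONS

Unless $\mathrm{NP}=\mathrm{RP}$, algorithms for proportionally fair $k$-center in general metrics with running time $n^{2-\Omega(1)}\mathrm{poly}(k)$ must lose a factor greater than 4 in proportionality. This loss occurs at constant aspect ratio, so better radius guessing cannot remove it.

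Three questions remain open. For $N=P$, we only place the threshold between $\psi(2\rho)$ and $\psi(2\rho+1)$. Theorem 2 is subquadratic in queries but not in time, and we do not know whether both are possible. Finally, the limit for Euclidean inputs may be smaller.

# A APPENDIX: EARLIER WORK AND MISSING PROOFS

## A.1 EXISTING RESULTS FOR PROPORTIONALLY FAIR CLUSTERING

**Proportionality alone.** Chen et al. (2019) compute a $(1+\sqrt2)$-proportional solution. Micha and Shah (2020) improve the guarantee in Euclidean space. Cookson et al. (2026) show that 2 is the tight existence bound when all agents are admissible centers. These results do not bound the cost.

**Proportionality as a constraint.** For $k$-median, Chen et al. obtain cost ratio 8 with $O(\rho)$-proportionality. Their sampling results relax the group size, whereas we keep it exactly $\ell$.

For $N=P$, they also show that $\rho$-proportionality implies $\delta(y,X)\le(1+\rho)r_y$ for all $y$. In the other direction, $\delta(y,X)\le\gamma r_y$ for all $y$ implies $(1+\gamma)$-proportionality. Kellerhals and Peters (2024) show that both implications are tight. Combining them with the fairness factors 2 and 10 of Ebbens et al. gives the first two rows of Table 1.

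**Few queries alone.** With unlimited computation, $\tilde O(nk)$ queries give a $(3,2\rho+4)$-approximation. Query the rows of $S$ and of $k$ farthest-first agents. Among all sets $X$ of at most $k$ points with $\delta(s,X)\le(1+\rho)r_s$ for every $s\in S$, minimize the largest distance from those agents to $X$. The set $X^*$ qualifies, so the cost is at most $3L^*$. With high probability every $y$ has a sample point $s$ within $r_y$, and then $r_s\le2r_y$. Thus $\delta(y,X)\le(2\rho+3)r_y$, which gives the claim. So the time restriction in Theorem 3 is necessary.

**Borrowed ideas.** Our charging argument follows Gonzalez (1985) and Plesník (1987). Sampling near every fair ball and using short radius lists follow Ebbens et al. and [MS]. Balancing two inequalities in Lemma 2 adapts the analysis of Greedy Capture by Chen et al. Hiding a few short distances is standard in metric query lower bounds (see Indyk, 1999). The subcubes in Lemma 4 are inspired by Bansal and Khot (2009).

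## A.2 MISSING PROOFS FOR THE ALGORITHMS

*Proof of Lemma 1.* The $\ell$ nearest agents of a point form at least a $1/k$ fraction of $N$. So with probability at least $1-n^{-2}\ge3/4$, every $y$ has $\delta(y,S)\le r_y$. Assume this event.

*Fairness.* Let $\beta'=(1+\epsilon)\beta$, and suppose a completed run ends with a set $X$ that is not $\beta'$-proportional. Choose $y$ and $\ell$ agents that $\beta'$-deviate to $y$ so that their largest distance $R_0$ to $y$ is as small as possible. The farthest of these agents gives $\delta(y,X)>(\beta'-1)R_0$.

Let $s$ be the sample point nearest to $y$. Then $\delta(y,s)\le R_0$ and $r_s\le2R_0$. If $R_0>2r_s$, then $\beta'\ge5$ gives
$$\delta(s,X)>(\beta'-2)R_0\ge(\beta'+1)r_s.$$
The $\ell$ nearest agents of $s$ would then $\beta'$-deviate to $s$, contradicting the minimality of $R_0$.

Hence $R_0\in[r_s/2,2r_s]$, and the list contains some $R\in[R_0,(1+\epsilon)R_0]$. At radius $R$, the point $y$ is a violator for $X$, and therefore for every subset of $X$. But the test returned NONE at this radius, a contradiction.

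*Cost.* Consider the run in which $i$ is the number of listed radii with $bR\le L^*$, and the farthest-first steps continue exactly while the cost exceeds $2L^*$. It makes at most $q+k+1$ calls. With probability at least $19/20$, all points returned in it are safe.

Give a point returned at radius $R$ the *reach* $bR$, and give a farthest-first point the reach $L^*$. The reaches are nondecreasing along the run. Each new center has some $x^*\in X^*$ within its reach, while $\delta(x^*,X)$ exceeds that reach. For farthest-first points, this follows from $\delta(p,X)>2L^*$.

So different centers have different $x^*$, and the run adds at most $k$ centers. In particular, it is one of the runs tried, and it completes with cost at most $2L^*$. The total failure probability is at most $1/4+1/20$. The number of calls is $\mathrm{poly}(k,\log n)$ because $q=O(k\log n)$. □

*Proof of Lemma 2.* At least $\ell$ members of $C(y)$ are refuted by no point of $X^*$. Proportionality at $s_y$ gives one such agent $p$ and some $x^*\in X^*$ with
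$$\delta(p,x^*)\le\rho\,\delta(p,s_y)\le\rho(R+\tau),\qquad\text{where }\tau=\tau(p).$$
Since $x^*$ does not refute $p$, we have $\delta(y,x^*)\le\tau+\rho(R+\tau)\le bR$.

Suppose that $\delta(x^*,X)\le bR$. Then
$$(\beta-1)R<\delta(y,X)\le(1+\rho)\tau+(3\rho+1)R,$$
$$\beta\tau\le\delta(p,X)\le\rho\tau+(3\rho+1)R.$$
Together these give
$$(\beta-\rho)(\beta-3\rho-2)R<(1+\rho)(\beta-\rho)\tau\le(1+\rho)(3\rho+1)R,$$
contradicting (1). □

*Proof of Lemma 3.* Only non-neighbors are deleted, so the answer NONE is always correct. The scores in step 4 can be computed from the rows queried in step 3.

*Resources.* Let $\Phi=\sum_{y\text{ alive}}(1+\ln\sigma(y))$. If $a$ points are alive, then $\Phi\le a(1+\ln n)$, and a productive round lowers $\Phi$ by at least $a\theta/(32k^2)$. Also, $\Phi\ge1$ while any point is alive. Hence there are $O(k^2\theta^{-1}\log^2n)$ rounds.

In expectation, step 2 makes $O(n^{3/2}\log n)$ queries, and step 3 marks at most $ck\sqrt n\ln n$ agents per sampled point. This proves the query bound.

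*Safety.* Suppose that at least a $\theta$ fraction of the alive points is exposed at the start of a round. We show that the round is productive with probability $1-n^{-\Omega(c)}$. Chernoff bounds and a union bound give all of the following with that probability.

- For each alive $y$ that is not light, step 2 finds at least $\sigma(y)$ non-neighbors. Indeed, it finds all of them or finds at least $c\sigma(y)\ln n$ in expectation.
- For each sampled light $y$, every $x$ that refutes at least $\sigma(y)/k$ members of $C(y)$ scores. No $x$ that refutes fewer than $\sigma(y)/(4k)$ members scores.
- For each $x$, consider the set of light $y$ for which $x$ refutes at least $\sigma(y)/k$ members, and the set of alive $y$ for which it refutes at least $\sigma(y)/(4k)$. If such a set has density at least $\theta/(2k)$ among the alive points, its sample density is at least $\theta/(4k)$. If its density is below $\theta/(8k)$, its sample density is below $\theta/(4k)$.

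If at least a $\theta/2$ fraction of the alive points is not light, the first item makes the round productive. Otherwise, at least a $\theta/2$ fraction is light and exposed. By averaging, one point of $X^*$ refutes at least $\sigma(y)/k$ members for a set of light points $y$ of density at least $\theta/(2k)$.

That point scores on at least a $\theta/(4k)$ fraction of the sample, and hence so does the chosen $x$. By the last two items, $x$ refutes at least $\sigma(y)/(4k)$ members for at least a $\theta/(8k)$ fraction of the alive points. The round is again productive.

For large $c$, these failure probabilities sum to at most $\theta$ over all rounds. If none of the failures occurs, a point is returned only when less than a $\theta$ fraction is exposed. Lemma 2 completes the proof. □

## A.3 MISSING PROOFS FOR THE LOWER BOUNDS

*Proof of Lemma 4.* We first construct edges without auxiliary vertices. Take an instance from Fact 1 with $E$ constraints, where $g$ is a large constant. Put
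$$M=3^{g^2},\qquad T=ME,\qquad\lambda=\lceil6\sqrt g\rceil.$$
A *literal* is a variable together with a value. For a constraint $C$, let $J_C$ be its set of satisfying assignments. Call the $M$ elements of $\mathbb Z_3^{J_C}$ the *words* of $C$. The ordinary vertices are:

- $M\deg(v)/81$ copies of each literal of each variable $v$, where $\deg(v)$ counts the constraints containing $v$;
- two copies of each word of each constraint;
- a *triangle* of three *corners* $z_{\xi,0},z_{\xi,1},z_{\xi,2}$ for each word $\xi$ of each constraint.

Fix $C$, a word $\xi$, and $i\in\mathbb Z_3$. Choose a set $\Lambda$ of at most $\lambda$ literals on the variables of $C$. Choose a word $\omega$ with $\omega_a=\xi_a+i$ for every $a\in J_C$ that uses no literal of $\Lambda$. Form an edge from the two corners of $\xi$ other than $z_{\xi,i}$, one copy of $\omega$, and one copy of each literal in $\Lambda$. One of the two corners is low, and all other vertices are high.

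Include the edges for all these choices, and call them *side $i$* of the triangle. The construction has polynomial size because $g$ is constant.

*Yes case.* Fix an assignment of value at least $0.999$ and take all copies of its literals. This uses $5T/81$ vertices. For each unsatisfied constraint, take two corners of every triangle.

For a constraint satisfied by $a\in J_C$, take both copies of every word with $\omega_a=0$. In each triangle $\xi$, take the corner $z_{\xi,i}$ with $\xi_a+i=0$. This corner meets all edges of the other two sides. An edge of side $i$ either contains a literal used by $a$ or has $\omega_a=0$. So all edges are met, using at most
$$\left(\tfrac53+\tfrac{0.001}3+\tfrac5{81}\right)T<1.73\,T$$
vertices.

*No case.* Suppose that at most $1.75T$ moves dominate all edges. We may assume that each move touches a whole edge, and we assign it to the triangle and constraint of that edge. Call a word or literal *saturated* if all its copies are touched. Call $C$ *open* if every $a\in J_C$ uses an unsaturated literal.

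We claim that an open constraint receives at least $1.9M$ moves. Suppose it receives fewer. Each move touches only one copy of a word, so more than $1/20$ of its words are unsaturated. Partition $J_C$ into at most $5g$ blocks by assigning each $a$ to an unsaturated literal that it uses.

Let $f(\xi)$ be the least number of blocks in which $\xi$ differs from an unsaturated word. Since $\Pr[f=0]>1/20$, Fact 3 gives $\mathbb Ef\le\sqrt{2.5g\ln20}$. It then gives $\Pr[f>\lambda]\le1/60$, because $\sqrt{2.5\ln20}+\sqrt{2.5\ln60}<6$.

Hence for at least $0.95M$ words $\xi$, all three shifts $\xi+i\mathbf 1$ have $f\le\lambda$. In such a triangle, every side has an edge whose non-corner vertices are all untouched, and either of its corners can be the low one.

Such a triangle needs two moves. A single move touches two corners and leaves one of them unselected. The edge with that corner low and the third corner high is then undominated. So the constraint receives at least $1.9M$ moves, which proves the claim.

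It follows that at most a $1.75/1.9<0.93$ fraction of the constraints is open. Let $L_v$ be the number of saturated literals of $v$. Each move touches at most $\lambda$ copies of literals, so
$$\sum_v\deg(v)L_v\le81\cdot1.75\,\lambda E<142\lambda E.$$
By Markov's inequality, at most 2% of the constraints have $\sum_{v\in C}L_v>7100\lambda$. Thus at least 5% of the constraints are not open and have all $L_v\le7100\lambda$.

Give each variable a random saturated value, if it has one. The expected fraction of satisfied constraints is at least $0.05(7100\lambda)^{-5}=\Omega(g^{-5/2})$. For large $g$ this exceeds $2g^{-3}$, a contradiction.

*Auxiliary vertices.* Apply Fact 2 to the same NP instance. By first taking disjoint copies of the constraint system and of the set system, we may assume $K'=T/100$. The ground set of the set system supplies the auxiliary vertices. Pair every edge above with every set of the system, and put $K=1.74T$.

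In the Yes case there is a cover of size at most $K$. In the No case, $K+1\le1.75T$ moves leave one original edge undominated and select no vertex of some set. The edge formed by that pair is undominated. □

*Proof of Lemma 5.* *Distances.* The lengths within a gadget satisfy the triangle inequality. By (2), the lengths from a fixed vertex to two points of a gadget differ by at most the length between those points.

Every length at a vertex lies in $[u,3u]$, and every length within a gadget is at most $2u$. A path between two gadget points through a vertex has length at least $2u$. A path from a vertex to a gadget point through another vertex has length at least $3u$. So all entries of the table are true distances.

Any two distinct vertices are at distance at least $w+1=u+t+2$. To see this, it suffices to check that any two vertex lengths at one gadget point sum to at least $w+1$. For pool points and hubs, the sum is at least $u+\min\{b,u+\rho\}\ge u+t+2$. For core points, it is at least $2\rho+w$.

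*Part 1.* Let $p$ be a planted pool point and $z$ a point that was not chosen in the planting. The table gives $|\delta(y_0,z)-\delta(p,z)|\le t$. The two planted pool points have the same distance to $z$. Finally, the three new distances $t,t,2t$ satisfy the triangle inequality.

*Part 2.* First let $X$ be a cover in the unplanted metric. Each core point is within $w$ of $X$, and each pool point is within $u+\rho=\rho(2+t)$. Both bounds are at most $4\rho$. We count the agents that $\rho$-deviate to a point $y$.

If $y$ is a vertex, core points outside the ports do not deviate, since they are at distance at least $w$ from it. There are fewer than $\ell$ other agents in total.

Now let $y$ lie in the gadget of $e$. Pool points of other gadgets are at distance at least $2u\ge2+t$ from $y$. Core points of other gadgets are at distance at least $2\rho+u\ge w$. None of these deviate, and three cases remain.

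- If $y$ is a hub or a pool point, no pool point other than $y$ deviates. The count is at most $\ell-1$.
- If $y$ is in the core and $v_e\in X$, no pool point deviates, because $u=\rho(1+t)$. The count is at most $\ell-2$.
- If $y$ is in the core and some $x\in U_e$ is in $X$, at least $m-1$ points of the port of $x$ do not deviate. The count is at most $(\ell-2)-(m-1)+m=\ell-1$.

Now plant a gadget and add $y_0$ to $X$. Nobody deviates to $y_0$. The planted pool points are within $t$ of $X$, so they do not deviate to each other. No other distance has changed.

*Part 3.* Let $e$ be the planted edge, and let $z\in X$. Since $e$ is undominated, $z$ is neither in its gadget nor one of its vertices. In the unplanted metric, a shortest path from $z$ to the gadget enters through a vertex $x$ of $e$.

- If $x$ is low, then $z$ does not select it. The table and the separation of vertices give $\delta(z,x)\ge b$. The path has length at least $b+u$ to the pool and $b+w$ to the core.
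- If $x$ is high, then $z$ does not touch it. The path starts at or passes through another vertex, so $\delta(z,x)\ge w+1$. Its total length is at least $w+1+2\rho=b+w$.
- If $x$ is auxiliary, then $\delta(z,x)\ge u+\rho$. The path has length at least $2u+2\rho\ge b+u$ to the pool and $u+w+2\rho\ge b+w$ to the core.

Planting does not change these distances, and truncation preserves the bounds because $Z>\beta_t$. By (2), the core is at distance at least $\beta_t$ from $X$, and the pool is at distance at least $t\beta_t$. So the $\ell-2$ core agents and the two planted pool agents all $\beta$-deviate to $y_0$. □

*Proof of Theorem 3.* Take an instance of Lemma 4 with $G$ edges. If $G\le K+1$, it cannot be a No instance, so assume $G>K+1$. Put
$$h=10G(K+2),\qquad B=h(K+1),\qquad Z=7\lceil\alpha\rceil\rho.$$
Place $h$ unplanted copies of the construction at mutual distance $Z$. They contain $n_0\ge\ell B$ agents, since every gadget has at least $\ell$.

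*Padding.* Write $n_0-\ell B=d_1+\dots+d_F$ with $1\le d_i\le\ell-1$ and $F=O(hG)$. Add $F$ clusters of agents, the $i$-th of size $\ell-d_i$. Distances within a cluster are 1, and its distances to all other points are $Z$. Set $k=B+F$. Then $|N|=\ell k$, so the group size is exactly $\ell$.

Call this instance $I_0$. Let $I_1$ be obtained by independently planting a uniformly random gadget in each copy. Both instances have aspect ratio $O(\alpha\rho)$.

In the Yes case, take a cover and the planted hub in each copy of $I_1$, and one point in each padding cluster. Padding clusters have fewer than $\ell$ agents, and nobody deviates across distance $Z$. By Lemma 5, $I_1$ is therefore feasible with $L^*\le4\rho$. Every $(\alpha,\beta)$-approximation for $I_1$ must meet all padding clusters and dominate all planted edges.

*Hiding the changes.* The parameter $k$ has a polynomial bound independent of $m$, and $n$ is at most $m$ times a polynomial in the input size. Recall that $j$ pool points are planted per copy. Any fixed distance changes with probability at most $j^2/m^2$.

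Choose a polynomially large $m$ so that the assumed algorithm makes at most $m^2/(10j^2)$ queries. With the same random bits, its executions on $I_0$ and $I_1$ then agree with probability at least $0.9$.

*Decision procedure.* Run the algorithm on $I_0$, enforcing its time and query bounds. Call a copy *deficient* if the moves of the output centers in it leave some edge undominated. Accept if the output has at most $k$ centers, meets every padding cluster, and has fewer than $10G$ deficient copies.

In the No case, the first two conditions leave at most $h(K+1)$ centers for the copies. At least $h/(K+2)=10G$ copies then receive at most $K+1$ centers, and all of these are deficient. The procedure never accepts.

In the Yes case, the output on $I_0$ is an $(\alpha,\beta)$-approximation for $I_1$ with probability at least $2/3-0.1$. This output is independent of the planting. If it has at least $10G$ deficient copies, it dominates all planted edges with probability at most $(1-1/G)^{10G}\le e^{-10}$.

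So the procedure accepts with probability at least $2/3-0.1-e^{-10}>1/2$. Hence $\mathrm{NP}=\mathrm{RP}$. □

*Proof of Theorem 4.* For a graph with vertex set $V$ and no isolated vertices, it is NP-hard to distinguish vertex cover number at most $K$ from at least $K+2$. This follows by taking two disjoint copies of a vertex cover instance. A move now selects a vertex and dominates its incident edges. We construct gadgets with $N=P$ that satisfy Lemma 5.

Choose a rational $t>1/2$ slightly below $\sqrt{2\rho/(2\rho+1)}$, and put $u=\rho(1+t)$. Then
$$\beta<2u+t\le2u/t.$$
Let $j=|V|+2$, $m\ge j$ and $\ell=2m$. Each edge gets a pool of $m$ points and a core of $\ell-j$ points. Designate $m$ of the core points as hubs.

Core points are at mutual distance 1, and all other pairs in a gadget are at distance $1+t$. Join both endpoints of the edge to the pool at length $u$ and to the core at length $u+t$. Take shortest paths truncated at $Z$, which preserves these lengths. All points are agents. The move of a vertex selects itself, and the move of a gadget point selects one endpoint of its edge.

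To plant a gadget, choose a random hub $y_0$ and $j$ random distinct pool points. Reduce their distances to $y_0$ to $t$ and their mutual distances to $2t$. The check in Part 1 of Lemma 5 applies unchanged.

For Part 2, a vertex cover is within $u$ of every pool point, $u+t$ of every core point, and $2u$ of every vertex. Its cost is at most $4\rho$. In the unplanted metric, a pool point can $\rho$-deviate only to itself, and a core point only within its own gadget. So at most $(\ell-j)+1+|V|<\ell$ agents deviate to any point. After planting, adding $y_0$ prevents new deviations as before.

For Part 3, suppose the planted edge is undominated. Every center lies outside its gadget and at distance at least $u$ from both endpoints. The pool is therefore at distance at least $2u>\beta t$ from the centers, and the core is at distance at least $2u+t>\beta$. The core and the $j$ planted points form $\ell$ agents that $\beta$-deviate to $y_0$.

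Every gadget has at least $\ell$ agents, and $j$ is polynomial and independent of $m$. The proof of Theorem 3 now applies unchanged. □
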